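\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\P}{\mathrm P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lstd}{\widehat\lambda^{\mathrm{std}}}
\newcommand{\lgrid}{\widehat\lambda^{\mathrm{grid}}}
\newcommand{\lmed}{\widehat\lambda^{\mathrm{med}}}
\newcommand{\lmean}{\widehat\lambda^{\mathrm{mean}}}

\begin{document}
\title{Median-based estimation of the intensity of a hyperuniform point process}
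\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the usual models of spatial point processes, the median of jittered cell
counts estimates the intensity with $\pi/2$ times the asymptotic variance of
the standard estimator. We ask what becomes of this ratio for hyperuniform
processes, where both asymptotic variances vanish. For rapidly mixing processes
in dimension $d\ge2$, it tends to infinity or to zero, depending on the cells.
With a grid of $k$ cubes it grows like $k^{1/d}$, with an explicit constant.
With all the balls of a large radius $R$ contained in the window it is
$O(1/R)$. This second median converges faster than the standard estimator, even
when only the median is given contaminated data. The proofs use a local limit
theorem for hyperuniform counts. We also show that the median of a jittered
count exceeds the mean count by $1/2+o(1)$, where the Poisson process gives
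$1/3$. The results apply to the Ginibre process and to the zeros of the
Gaussian entire function.
\end{abstract}

\section{Introduction}

The intensity $\lambda$ of a stationary point process $\bX$ in $\R^d$ is its
mean number of points per unit volume. From a pattern observed in a window $W$,
it is usually estimated by $\lstd=N(W)/|W|$, where $N(W)$ is the number of
points in $W$. Under weak dependence, $|W|\Var\lstd$ converges to a constant
$\sigma^2$ as the window grows. This estimator is sensitive to outliers: one
spurious cluster can move it arbitrarily far.

\citet{C17} proposed a robust alternative. He divides $W$ into equal cubes,
adds an independent uniform variable to the count of each cube, and takes the
median. For a large class of Cox processes, he obtains the asymptotic variance
$\pi\sigma^2/2$. \citet{BC16} studied the same estimator for determinantal
processes, again at the rate $|W|^{1/2}$. \citet{CR20} proved that the median
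of a jittered Poisson count exceeds the mean count by $1/3+o(1)$.

Many strongly repulsive models satisfy $\sigma^2=0$. They are called
hyperuniform \citep{TS03}; see \citet{L25} for a survey. For these models the
ratio $\pi/2$ becomes $0/0$. Does the median then keep up with the standard
estimator? To our knowledge this question has not been studied. We show that the
median over a grid does not, since it has a slower rate of convergence. In
contrast, the median over sliding balls has a \emph{faster} rate than $\lstd$.

Linear statistics of hyperuniform processes are well understood. With fast
decay of correlations, counts have a variance of surface order and are
asymptotically normal \citep{MY80}. Counts in adjacent cubes are negatively
correlated \citep{L83,JS25}, and more generally the leading term of a covariance
comes from the shared boundary \citep{KY24}. Smooth statistics fluctuate less
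than counts \citep{RV07,KY24}. It is therefore no surprise that the \emph{mean}
of sliding counts improves on $\lstd$. But this gain comes from cancellations
between covariances, and a nonlinear function such as the median can destroy
them. This happens on a grid. Our main result is that, with balls, the median
is asymptotically equivalent to the mean of the sliding counts. Equivalences
between medians and means are known in two other settings: long memory
\citep{B91}, and overlapping blocks of independent data \citep{M23}. In both,
the median matches the usual sample mean and does not improve on it.

In the plane, our result requires locating the median count to within a
fraction of one point. This is finer than any Berry--Esseen bound for the
counts can give, so we prove a local limit theorem. Such theorems are known
for determinantal processes, whose counts are sums of independent Bernoulli
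variables \citep{FL14}, and for functionals of independent points \citep{PP11}.
The zeros of the Gaussian entire function have neither structure. Our argument
uses tiny translations of the cell instead.

Section~\ref{sec:back} fixes the notation and Section~\ref{sec:est} defines the
estimators. The assumptions and theorems are in Section~\ref{sec:asymp}.
Section~\ref{sec:ex} treats examples, and Section~\ref{sec:concl} lists what
remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background on hyperuniform point processes}\label{sec:back}

Let $\bX$ be a stationary, locally finite random subset of $\R^d$, $d\ge2$,
with intensity $\lambda\in(0,\infty)$. We write $N(E)$ for the number of points
in $E$, and $N(h)=\sum_{u\in\bX}h(u)$. Suppose that $\bX$ has a pair
correlation function $g$ with $g-1$ integrable. Then, for bounded $h$ with
bounded support and Fourier transform $\widehat h$,
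\begin{equation}\label{eq:spec}
\Var N(h)=\frac1{(2\pi)^d}\int|\widehat h|^2S,\qquad
S(\omega)=\lambda+\lambda^2\int e^{i\omega\cdot u}(g(u)-1)\dd u .
\end{equation}
The function $S$ is continuous, even and nonnegative, and tends to $\lambda$ at
infinity. The process is \emph{hyperuniform} if $\sigma^2=S(0)=0$.

Under the assumptions of Section~\ref{sec:asymp}, $S$ is smooth near the
origin. With $e_1,\dots,e_d$ the coordinate vectors, we can then define
\[
\tau_l=\frac1\pi\int_\R\frac{S(ue_l)}{u^2}\dd u\in(0,\infty),\qquad
\tau=\sum_{l=1}^d\tau_l,\qquad
\gamma=\frac12\sum_{l=1}^d\partial_l^2S(0)\ge0 .
\]
We denote by $\Phi$ and $\varphi$ the standard normal cdf and density.

\section{Median-based estimators of $\lambda$}\label{sec:est}

The observation window is $W=[-L,L]^d$, with $L\to\infty$. The benchmark is
\begin{equation}\label{eq:vL}
v_L=\Var\lstd\sim\tau(2L)^{-d-1},
\end{equation}
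see Lemma~\ref{lem:second}(b). A \emph{cell} $C$ is either the cube $[-R,R]^d$
or the ball $B(0,R)$, where $R=R(L)\to\infty$. We set
\[
c=|C|,\qquad N_x=N(C+x),\qquad s^2=\Var N_0,\qquad Z=N_0+U,
\]
where $U$ is uniform on $[0,1]$ and independent of $\bX$. We write $F_Z$ and
$\mathrm{Me}_Z$ for the cdf and the median of $Z$. The median of a cdf $F$ is
always $F^{-1}(1/2)=\inf\{y:F(y)\ge1/2\}$.

For the first estimator, $C$ is the cube and $L/R$ is an integer. We divide $W$
into $k=(L/R)^d$ translates of $C$ and add independent copies of $U$ to their
counts. If $\widehat{\mathrm{Me}}$ is the sample median of these $k$ values,
\[
\lgrid=\frac{\widehat{\mathrm{Me}}-1/2}{c}.
\]
This is the estimator of \citet{C17}, apart from the correction $1/2$, which
Theorem~\ref{thm:cell} justifies.

For the second estimator, $C$ is the ball and we use all its translates
contained in $W$. Their centres form the cube $D=[-(L-R),L-R]^d$. Let $H$ be
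the cdf of $U$. The empirical cdf of the jittered counts and the \emph{sliding
median} are
\[
\widehat F(y)=\frac1{|D|}\int_DH(y-N_x)\dd x,\qquad
\lmed=\frac{\widehat F^{-1}(1/2)-1/2}{c}.
\]
The jitter has been integrated out, so $\lmed$ depends on the data only. We
compare it with the \emph{sliding mean}
\begin{equation}\label{eq:f}
\lmean=\frac1{c|D|}\int_DN_x\dd x=N(f),\qquad f=\frac{\1_D*\1_C}{c|D|},
\end{equation}
which is unbiased but not robust.

\section{Asymptotic results}\label{sec:asymp}

\subsection{General assumptions and discussion}

Consider two families, each made of at most $n$ convex Borel subsets of
$B(0,n)$, whose unions are at distance at least $m$. Let $\alpha(n,m)$ be the
supremum of $|\P(E\cap E')-\P(E)\P(E')|$ over all such families, all events $E$
determined by the counts of the first, and all events $E'$ determined by the
counts of the second. We make three assumptions.

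\begin{itemize}
\item[(i)] $\bX$ has a pair correlation function with $\int|g-1|<\infty$, and
$\sigma^2=0$.
\item[(ii)] $N([0,1]^d)$ has moments of all orders.
\item[(iii)] For all $a,b>0$, $\alpha(m^b,m)=O(m^{-a})$ as $m\to\infty$.
\end{itemize}

Assumption (iii) holds if the coefficient $\sup_p\alpha_{p,p}(m)/p$ used by
\citet{C17} decays faster than every power of $m$. We restrict it to finitely
many counts because it can then be checked for zeros of analytic functions.
Unlike \citet{C17}, we assume nothing about the point probabilities or the
median of $N_0$. His condition that $\sqrt c$ times the density of $Z$ at its
median stays bounded fails here, as the first theorem shows.

\subsection{Results}

Assumptions (i)--(iii) are in force in all the statements of this section. We
begin with a single cell.

\begin{theorem}\label{thm:cell}
Let $C$ be the cube or the ball. Then $s^2\asymp R^{d-1}$ and, for every
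$\varepsilon>0$,
\begin{align}
\sup_{n\in\Z}\Big|\P(N_0=n)-\frac1s\varphi\Big(\frac{n-\lambda c}s\Big)\Big|
&=O(R^{-d/2+\varepsilon}),\label{eq:llt}\\
\sup_{z\in\R}\big|F_Z(\lambda c+\tfrac12+sz)-\Phi(z)\big|
&=O(R^{-d/2+\varepsilon}).\label{eq:be}
\end{align}
In particular, $\mathrm{Me}_Z=\lambda c+\frac12+O(R^{-1/2+\varepsilon})$.
\end{theorem}

Both errors are $o(1/s)$. There is no skewness term in \eqref{eq:be}, because
opposite parts of the boundary contribute to the third cumulant with opposite
signs. For determinantal processes of Ginibre type, the vanishing of odd
cumulants at leading order was shown by \citet{CE20}. Here it requires no
symmetry of $\bX$.

\begin{theorem}\label{thm:grid}
Let $k\to\infty$ with $k\le c^{1-\varepsilon}$ for some $\varepsilon>0$. Then,
in distribution,
\[
\frac{\lgrid-\lambda}{\sqrt{k^{1/d}\,v_L}}\to\mathcal N(0,\vartheta),\qquad
\vartheta=\frac\pi2-2\sum_{l=1}^d\arcsin\frac{\tau_l}{2\tau}\ \ge\ \frac\pi6 .
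\]
\end{theorem}

On a grid, the ratio $\pi/2$ is thus replaced by $\vartheta k^{1/d}$. The
limiting correlations of a cube with itself and with its neighbours add up to
zero. The median replaces them by their arcsines, which do not.

Our main result is that sliding balls behave in the opposite way.

\begin{theorem}\label{thm:slide}
Let $L^\beta\le R\le L/2$ for some $\beta>(d+1)/(2d)$.

\noindent(a) We have
\[
\lmed-\lmean=o_\P\big(\sqrt{v_L/R}\big)\qquad\text{and}\qquad
\lmed-\lambda=O_\P\big(\sqrt{v_L/R}\big).
\]
(b) The function $f$ in \eqref{eq:f} satisfies
$\|\partial_1f\|_2^2\asymp v_L/R$. If $\gamma>0$, then, in distribution,
\[
\frac{\lmed-\lambda}{\|\partial_1f\|_2}\to\mathcal N(0,\gamma).
\]
\end{theorem}

When $R$ is proportional to $L$, the error of $\lmed$ is
$O_\P(|W|^{-1/2-1/d})$, while that of $\lstd$ has order $|W|^{-1/2-1/(2d)}$. A
smaller radius gives up part of this gain in exchange for robustness.

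\begin{corollary}\label{cor:robust}
Let $R$ be as in Theorem~\ref{thm:slide}. Suppose that points are added and
deleted arbitrarily inside $q=o((L/R)^d)$ balls of radius $R$. The balls and the
changes may depend on $\bX$. The sliding median $\widetilde\lambda$ of the
modified pattern satisfies
\[
\frac{\widetilde\lambda-\lambda}{\sqrt{v_L}}
=O_\P\big(R^{-1/2}+q\,(R/L)^{(d-1)/2}\big).
\]
\end{corollary}

So if $q=o((L/R)^{(d-1)/2})$, the sliding median of the contaminated pattern is
asymptotically more accurate than the standard estimator of the clean pattern,
however many points are changed.

\section{Examples}\label{sec:ex}

\begin{proposition}\label{prop:ex}
Assumptions (i)--(iii) hold for

\noindent(a) stationary determinantal processes with a continuous Hermitian
projection kernel $\mathbb K$ such that $|\mathbb K(u,v)|$ decays faster than
every power of $\|u-v\|$;

\noindent(b) the zeros of the Gaussian entire function
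$\sum_{n\ge0}\xi_nz^n/\sqrt{n!}$, where the $\xi_n$ are independent standard
complex Gaussian variables.
\end{proposition}

The Ginibre process belongs to class (a). It has $\lambda=1/\pi$ and
$S(\omega)=\lambda(1-e^{-\|\omega\|^2/4})$, so $\gamma=\lambda/2$ and
$\tau_1=\tau_2=\lambda/\sqrt\pi$. Along the two vertical sides of $D$, away
from the corners, $|D|\,|\partial_1f|$ is a translate of the marginal density
of the uniform law on $C$. Hence
$\|\partial_1f\|_2^2\sim\frac{32}{3\pi^2}(2L)^{-3}R^{-1}$ when $R/L\to0$. The
asymptotic variances, divided by that of $\lstd$, are therefore
\[
\Big(\frac\pi2-4\arcsin\frac14\Big)\sqrt k\approx0.56\sqrt k
\quad\text{for }\lgrid,\qquad
\frac8{3\pi^{3/2}R}\approx\frac{0.48}R\quad\text{for }\lmed .
\]
Here $R^2$ is the mean number of points in a disc.

In example (b), $S$ vanishes to fourth order at the origin
\citep[Theorem 1.1]{NS11}, so $\gamma=0$. All our results apply except the
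limit law in Theorem~\ref{thm:slide}(b).

\section{Conclusion}\label{sec:concl}

For rapidly mixing hyperuniform processes, the choice of cells determines the
rate of convergence of the median. A grid gives a slower rate than the standard
estimator. Sliding balls give a faster one and remain robust.

Several questions are left open. (i) Our assumptions exclude perturbed lattices
and determinantal processes with slowly decaying kernels. (ii) When $\gamma=0$,
we do not know the exact rate of $\lmed$. (iii) The lower bound on $R$ comes
from the proof and may not be sharp. (iv) The proof of Theorem~\ref{thm:slide}
relies on the curvature of the ball, and we have not treated sliding cubes.
(v) The results are asymptotic, and we have not studied finite windows by
simulation.

\appendix
\section{Proofs}\label{sec:proofs}

The letter $K$ denotes constants that do not depend on $R$ or $L$, and $R$ is
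assumed large. A quantity is \emph{negligible} if it is $O(R^{-a})$ for every
$a$. We write $u\prec v$ if $|u|=O(R^\varepsilon v)$ for every
$\varepsilon>0$. Estimates are uniform in positions and frequencies. Joint
cumulants are denoted by $\kappa(\cdot,\dots,\cdot)$, and the $j$th cumulant of
one variable by $\kappa_j$. We set $Q_y=y+[-\frac12,\frac12)^d$ and
\[
Y_x=(N_x-\lambda c)/s,\qquad r(x)=\E Y_0Y_x .
\]
In all our theorems we have $L\le KR^2$.

If $G$ and $G'$ are functions of the counts of two families as in the
definition of $\alpha$, the inequality of \citet{D68} gives
\begin{equation}\label{eq:dav}
|\E GG'-\E G\,\E G'|\le K\alpha(n,m)^{1/2}\|G\|_4\|G'\|_4 .
\end{equation}
This is negligible when $n$ and the norms are at most powers of $R$, and $m$ is
at least a positive power of $R$. Also, for convex sets $E_l\subset Q_{y_l}$
and every $a$,
\begin{equation}\label{eq:cluster}
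|\kappa(N(E_1),\dots,N(E_j))|\le
K_{j,a}\big(1+\mathrm{diam}\{y_1,\dots,y_j\}\big)^{-a}.
\end{equation}
Indeed, the points split into two groups whose distance is at least $1/j$ times
the diameter. By stationarity and \eqref{eq:dav}, every mixed moment factorises
over the groups up to the stated error, and exact factorisation would make the
cumulant zero.

\subsection{Auxiliary results}

The first lemma collects second-order estimates. Parts (b) and (d) are of a
known type \citep{L83,KY24,JS25}; we prove them in the form needed here.

\begin{lemma}\label{lem:second}
(a) With $A=\frac12\nabla^2S(0)$, we have
$S(\omega)\le K\min(1,\|\omega\|^2)$ and
$|S(\omega)-\omega^\top A\omega|\le K\|\omega\|^{5/2}$.

\noindent(b) For the cube, $s^2\sim\tau(2R)^{d-1}$. For fixed
$z\in\Z^d\setminus\{0\}$, $r(2Rz)$ tends to $-\tau_l/(2\tau)$ if $z=\pm e_l$,
and to $0$ otherwise.

\noindent(c) For the ball, $s^2\asymp R^{d-1}$ and
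$\int r^2\le KR^{d-2}\log R$.

\noindent(d) For $R\le L/2$, we have
$\|\partial_1f\|_2^2\asymp L^{-d-1}R^{-1}$ and
\[
\Var\lmean=\gamma\|\partial_1f\|_2^2+O(L^{-d-1}R^{-3/2}).
\]
\end{lemma}

\begin{proof}
(a) The function $|\widehat{\1}_{Q_0}|^2S$ is the Fourier transform of
$y\mapsto\Cov(N(Q_0),N(Q_y))$. By \eqref{eq:cluster}, $S$ is therefore smooth
near $0$. It is also even and bounded, and $S(0)=0$.

(b) Write $S=\sum_l\omega_l^2T$, where $T=S/\|\omega\|^2\le K/(1+\|\omega\|^2)$.
With $b=2R$,
\[
\Cov(N_0,N_{bz})=\sum_l\frac1{(2\pi)^d}\int e^{ibz\cdot\omega}
(2-2\cos b\omega_l)\,T(\omega)\prod_{j\ne l}
\frac{2-2\cos b\omega_j}{\omega_j^2}\dd\omega .
\]
In the $l$th term, substitute $\omega_j=u_j/b$ for $j\ne l$. This produces a
factor $b^{d-1}$. By dominated convergence, replacing $T(\omega)$ by
$T(\omega_le_l)$ costs $o(b^{d-1})$. Each integral in $u_j$, divided by $2\pi$,
then equals $(1-|z_j|)_+$. By the Riemann--Lebesgue lemma, the integral in
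$\omega_l$, divided by $2\pi$, tends to $\tau_l$ if $z_l=0$, to $-\tau_l/2$ if
$|z_l|=1$, and to $0$ otherwise.

(c) The usual asymptotics of Bessel functions give
\begin{equation}\label{eq:bessel}
|\widehat{\1}_C(\omega)|^2\le KR^{2d}(1+R\|\omega\|)^{-d-1}
\end{equation}
and $\int_{\|\omega\|\ge M}|\widehat{\1}_C|^2\asymp R^{d-1}$ for fixed $M>0$.
Together with (a) and $S(\infty)=\lambda$, this proves $s^2\asymp R^{d-1}$. By
Plancherel's identity,
\[
s^4\int r^2\le K\int
\frac{R^{4d}\min(1,\|\omega\|^4)}{(1+R\|\omega\|)^{2d+2}}\dd\omega
\le KR^{3d-4}\log R .
\]

(d) The function $\partial_1f$ is bounded by $KL^{-d}R^{-1}$ and vanishes
outside a set of volume $KRL^{d-1}$. On each line in direction $e_1$ that meets
$D$, $f$ rises from $0$ to at least $2^{-d}/|D|$ over a length $R$. With the
Cauchy--Schwarz inequality, these facts give the order of
$\|\partial_1f\|_2^2$. As $f$ has the symmetries of the cube,
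$\int\nabla f^\top A\nabla f=\gamma\|\partial_1f\|_2^2$. By \eqref{eq:spec},
(a) and \eqref{eq:bessel}, the error is at most
\[
K\int|\omega_1|^{5/2}|\widehat f(\omega)|^2\dd\omega
\le\frac K{L^{d+1}}\int_\R\frac{|u|^{1/2}}{(1+R|u|)^3}\dd u
\le KL^{-d-1}R^{-3/2}.\qedhere
\]
\end{proof}

Next we show that higher cumulants come only from the boundaries. The proof
uses sum rules of the kind found in \citet{MY80} and \citet{KY24}, which we
deduce from $\sigma^2=0$.

\begin{lemma}\label{lem:cum}
(a) Let $m=R^\varepsilon$ with $0<\varepsilon<1$, and let
$\Sigma=\{y:\dist(y,\partial C)\le2m\}$, so that $|\Sigma|\le KmR^{d-1}$. For
fixed $j\ge2$,
\[
|\kappa(N_{x_1},\dots,N_{x_j})|\le
K\Big|\bigcap_{l=2}^j(\Sigma+x_l)\Big|+\text{a negligible term}.
\]
In particular, this cumulant is $\prec s^2$.

\noindent(b) We have $\kappa_3(N_0)\prec R^{d-3/2}$.
\end{lemma}

\begin{proof}
We first claim that, for bounded convex sets $E_1,\dots,E_{j-1}$ and
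$y\in\R^d$,
\begin{equation}\label{eq:sum}
\sum_{z\in\Z^d}\kappa\big(N(E_1),\dots,N(E_{j-1}),N(Q_{y+z})\big)=0 .
\end{equation}
The summand equals $\Cov(G,N(Q_{y+z}))$ for a polynomial $G$ in the $N(E_l)$.
Let $G_z$ be the translate of $G$ by $z$. By \eqref{eq:dav}, the stationary
field $(G_z,N(Q_{y+z}))_{z\in\Z^d}$ has summable covariance matrices. Their sum
is positive semidefinite and has the diagonal entry $\sigma^2=0$. Its
off-diagonal entry therefore vanishes, which is \eqref{eq:sum}.

(a) Put $C_l=C+x_l$. The cumulant is the sum, over $O(R^d)$ sites $z\in\Z^d$,
of
\[
\sum_{z_2,\dots,z_j}\kappa\big(N(C_1\cap Q_z),N(C_2\cap Q_{z_2}),\dots,
N(C_j\cap Q_{z_j})\big).
\]
By \eqref{eq:cluster}, each of these sums is bounded by $K$. Suppose that
$\dist(z,\partial C_l)>m$ for some $l\ge2$. For $z_l$ within distance $m/2$ of
$z$, the set $C_l\cap Q_{z_l}$ is then always empty or always equal to
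$Q_{z_l}$. Making the same replacement for all $z_l$ changes the sum by
$O(m^{-a})$ for every $a$. The new sum is zero, trivially or by \eqref{eq:sum}.
For each remaining site $z$, we have $Q_z\subset\bigcap_{l\ge2}(\Sigma+x_l)$.

(b) Let $h=\1_C-\frac12$ and
\[
T(y)=\sum_{z,z'\in\Z^d}\kappa\big(N(h\1_{Q_y}),N(h\1_{Q_{y+z}}),
N(h\1_{Q_{y+z'}})\big).
\]
Using \eqref{eq:sum} in the last two arguments gives
$T(y)=\kappa(N(h\1_{Q_y}),N_0,N_0)$. Using it in the first argument then gives
$\int T=\kappa_3(N_0)$. As in (a), $|T(y)|\le K_a(1+\dist(y,\partial C))^{-a}$.
Up to negligible errors, we may thus restrict to $\dist(y,\partial C)\le m$ and
$\|z\|,\|z'\|\le m$, with $m=R^\varepsilon$ and $\varepsilon$ small.

For the ball, pair $y=(R+t)u$, where $\|u\|=1$ and $|t|\le m$, with
$y^*=y-2Ru=-(R-t)u$. This is an involution with Jacobian $1+O(m/R)$ in absolute
value. The balls $C$ and $C+2Ru$ touch externally at $Ru$. Hence
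$h(y^*+\cdot)=-h(y+\cdot)$ on $B(0,2m)$, except on a set of volume at most
$Km^{d+1}/R$. The expression defining $T$ is odd in $h$. By stationarity,
H\"older's inequality and the bound $\Var N(h')\le K\|h'\|_2^2$, we obtain
$|T(y)+T(y^*)|\le Km^{3d}R^{-1/2}$. Integration gives
$|\kappa_3(N_0)|\le Km^{3d+1}R^{d-3/2}$.

For the cube, pair a point $y$ near the face $\{y_l=R\}$ with $y^*=y-2Re_l$.
The truncated sums cancel exactly, unless $y$ is within distance $3m$ of
another face. The exceptional points have volume at most $Km^2R^{d-2}$.
\end{proof}

The next lemma handles small frequencies. It is a cumulant expansion of the type
used by \citet{B86}, which we obtain by a variant of the method of \citet{T80}.

\begin{lemma}\label{lem:expand}
For all $\delta,a>0$ there is an integer $p\ge4$ with the following property.
Let $x,y\in B(0,R^3)$. Let $V$ and $V'$ be linear combinations of
$N_x-\lambda c$ and $N_y-\lambda c$ with coefficients in
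$[-R^{-\delta},R^{-\delta}]$. Then
\begin{equation}\label{eq:stein}
\E(V'e^{iV})=\E(e^{iV})\sum_{j=1}^{p-1}\frac{i^j}{j!}\,
\kappa(V',\underbrace{V,\dots,V}_j)+O(R^{-a}).
\end{equation}
If moreover $\sum_{j=3}^p|\kappa_j(V)|\le\kappa_2(V)$, then
\begin{equation}\label{eq:exp}
\E e^{iV}=\exp\Big(\sum_{j=2}^p\frac{i^j}{j!}\kappa_j(V)\Big)+O(R^{-a}).
\end{equation}
\end{lemma}

\begin{proof}
Write $V=\sum_zV_z$ and $V'=\sum_zV'_z$, where $V_z$ and $V'_z$ are the centred
contributions of $Q_z$, $z\in\Z^d$. There are $O(R^d)$ nonzero terms. Let
$m=R^{\delta/(2d)}$. Fix $z$, and let $T_j$ be the sum of the $V_{z'}$ with
$\|z'-z\|\le jm$. For fixed $j$ and $n$, we have $\|T_j\|_n\le KR^{-\delta/2}$.
For $|u|\le1$, put $\chi(u)=\E e^{iuV}$ and
\[
G_{z,0}=V'_z,\qquad G_{z,j}=(G_{z,j-1}-\E G_{z,j-1})(1-e^{-iuT_j}).
\]
Then
\begin{align*}
\E(G_{z,j-1}e^{iuV})={}&\chi(u)\E G_{z,j-1}+\E(G_{z,j}e^{iuV})\\
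&+\E\big((G_{z,j-1}-\E G_{z,j-1})e^{iu(V-T_j)}\big).
\end{align*}
By \eqref{eq:dav}, the last term is negligible, and so is each of its
derivatives in $u$. Summing over $1\le j\le p$ and over $z$, we get
\begin{equation}\label{eq:tik}
\E(V'e^{iuV})=\chi(u)P(u)+\sum_z\E(G_{z,p}e^{iuV})+\nu(u).
\end{equation}
Here $P=\sum_z\sum_{j<p}\E G_{z,j}$, and $\nu$ and its derivatives are
negligible. By H\"older's inequality, the middle term is
$O(R^{d-p\delta/2}|u|^p)$. Each differentiation of $G_{z,j}$ produces a factor
$T_l$, so we also have $|P^{(p)}(u)|\le KR^{d-p\delta/2}$.

Divide \eqref{eq:tik} by $\chi(u)$ near $u=0$ and compare the Taylor
coefficients of order $j<p$. On the left they are
$i^j\kappa(V',V,\dots,V)/j!$. The middle term does not contribute. The
coefficients of $\nu/\chi$ are negligible, since those of $1/\chi$ are bounded
by powers of $R$. This identifies the Taylor polynomial of $P$ of degree $p-1$,
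up to negligible errors. Choose $p$ with $p\delta/2\ge a+d$. Taylor's formula
for $P(1)$ and \eqref{eq:tik} at $u=1$ give \eqref{eq:stein}.

Let $\mathcal K(u)=\sum_{j=2}^p(iu)^j\kappa_j(V)/j!$. Applying \eqref{eq:stein}
to the pair $(uV,V)$ gives $\chi'=\mathcal K'\chi+O(R^{-a})$ on $[0,1]$. The
condition on the cumulants implies $\operatorname{Re}\mathcal K'\le0$ there.
Variation of constants yields \eqref{eq:exp}.
\end{proof}

For the remaining frequencies, we first consider the change in the count under
a tiny translation. The proof uses Bernstein's blocks, followed by a product
expansion in the spirit of \citet{H82}. It requires $d\ge2$.

\begin{lemma}\label{lem:thin}
Let $0<\delta<1/10$. If $R^{-\delta}\le|\theta|\le\pi$ and
$R^{4\delta}\le\|x\|R^{d-1}\le R^{1-5\delta}$, then
$\E e^{i\theta(N_x-N_0)}$ is negligible.
\end{lemma}

\begin{proof}
Choose a unit vector $e$ orthogonal to $x$. For an interval $I\subset\R$, set
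\begin{gather*}
h_I(u)=(\1_{C+x}(u)-\1_C(u))\,\1(u\cdot e\in I),\\
w(I)=\int|h_I|,\qquad\zeta_I=e^{i\theta N(h_I)},\qquad b(I)=|\E\zeta_I| .
\end{gather*}
The variable $\zeta_I$ depends on the counts of two convex subsets of the slab
$\{u\cdot e\in I\}$. Each line parallel to $x$ meets $(C+x)\triangle C$ in
length at most $2\|x\|$, with equality if it meets $B(0,R/2)$. Hence
\[
w(\R)\ge R^{4\delta}/K,\qquad w(I)\le K\|x\|R^{d-2}|I| .
\]
Call an interval $G$ of length $R^\delta$ a \emph{gap}. It satisfies
\begin{equation}\label{eq:gap}
\E|\zeta_G-1|\le2\lambda w(G)\le KR^{-4\delta}.
\end{equation}

\noindent\emph{Step 1. There are $w_0,c_0>0$ such that
$b(I)\le1-c_0\theta^2$ whenever $w(I)\ge w_0$.}

For a Borel set $E$ of volume $w\to0$, we have, uniformly in $E$,
\[
\E\big(N(E)(N(E)-1)\big)\le
\lambda^2w\Big(w+\sup_{|E'|\le w}\int_{E'}|g-1|\Big)=o(w).
\]
So there is $w_0>0$ such that $\P(N(E)=0)\ge1/2$ and
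$\P(N(E)=1)\ge\lambda w/2$ for $w\le3w_0$. Suppose that
$w_0\le w(I)\le3w_0$ and take $E=\{h_I\ne0\}$. If $M$ and $M'$ are independent
copies of $N(h_I)$, then
\[
1-b(I)^2=\E\big(1-\cos\theta(M-M')\big)\ge\tfrac12\lambda w_0(1-\cos\theta).
\]
This proves the claim for such $I$, and we may take $c_0\pi^2\le1/2$.

If $w(I)>3w_0$, remove a gap from $I$ so as to leave two intervals $I'$ and
$I''$ with $w(I')=w(I'')\in[w_0,w(I)/2]$. By \eqref{eq:gap} and \eqref{eq:dav},
$b(I)\le b(I')b(I'')+KR^{-4\delta}$. Since $\theta^2\ge R^{-2\delta}$, we have
$(1-c_0\theta^2)^2+KR^{-4\delta}\le1-c_0\theta^2$. The claim follows for
$w(I)\le3\cdot2^jw_0$ by induction on $j$.

\smallskip\noindent\emph{Step 2. Let $n=\lceil R^{3\delta}\rceil$. If
$w(I)\ge2nw_0$, then $b(I)\le KR^{-\delta}$.}

Cut $I$ into $n$ intervals with $w\ge w_0$, separated by gaps. Step 1,
\eqref{eq:gap} and \eqref{eq:dav} give
$b(I)\le(1-c_0\theta^2)^n+KnR^{-4\delta}\le KR^{-\delta}$.

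\smallskip\noindent\emph{Step 3.}
Fix an integer $J$. Cut $\R$ into consecutive intervals
$I_0,G_1,I_1,\dots,G_{3J},I_{3J}$, where the $G_j$ are gaps and
$w(I_j)\ge2nw_0$. Each $I_j$ is longer than a gap. We have
\[
\E\zeta_\R=\sum_{\mathcal S\subset\{1,\dots,3J\}}
\E\Big(\prod_{j\in\mathcal S}(\zeta_{G_j}-1)\prod_{j=0}^{3J}\zeta_{I_j}\Big).
\]
If $|\mathcal S|\ge J$, the modulus of the term is at most
$\E\prod_{j\in\mathcal S}|\zeta_{G_j}-1|$. This is $O(R^{-4\delta J})$ by
\eqref{eq:gap} and \eqref{eq:dav}. If $|\mathcal S|<J$, at least $J$ of the
intervals $I_j$ touch no gap indexed by $\mathcal S$. Each of their slabs is at
distance at least $R^\delta$ from the slabs of all other factors. By
\eqref{eq:dav} and Step 2, the term is $O(R^{-\delta J})$. Since $J$ is
arbitrary, $\E\zeta_\R$ is negligible.
\end{proof}

We now combine the two ranges of frequencies. Put
\begin{gather*}
\Lambda(t)=\frac1{|D|}\int_De^{itY_x}\dd x,\qquad
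\overline Y=\frac1{|D|}\int_DY_x\dd x,\qquad\ell=\frac LR,\\
\varrho=R^{-d/2}+\ell^{-d/2}\big(R^{-1}+R^{-(d+1)/4}\big).
\end{gather*}

\begin{proposition}\label{prop:cf}
The following bounds hold uniformly for $|t|\le\pi s$.

\noindent(a) For the cube and the ball,
$\E e^{itY_0}-e^{-t^2/2}\prec R^{-d/2}$.

\noindent(b) For the ball and $2R\le L\le KR^2$,
$\big\|\Lambda(t)-e^{-t^2/2}(1+it\overline Y)\big\|_2\prec\varrho$.
\end{proposition}

\begin{proof}
Fix $0<\delta<1/10$ and write $\theta=t/s$.

\smallskip\noindent\emph{Case 1: $R^{-\delta}\le|\theta|\le\pi$.}
We average over translations and expand the square, as in van der Corput's
inequality. Let $\rho=R^{2-d-5\delta}/\sqrt d$, and let $Q$ be a cube with side
in $[\rho/2,\rho]$. By stationarity,
\[
\E\Big|\frac1{|Q|}\int_Qe^{i\theta N_x}\dd x\Big|^2
=\frac1{|Q|^2}\int_Q\int_Q\E e^{i\theta(N_{x-y}-N_0)}\dd x\dd y
\le KR^{-d+9d\delta}.
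\]
Indeed, Lemma~\ref{lem:thin} applies unless $\|x-y\|R^{d-1}<R^{4\delta}$, and
such pairs form a proportion at most $KR^{-d+9d\delta}$. The average over $Q$
has expectation $\E e^{i\theta N_0}$, and $D$ can be tiled by such cubes. Hence
both $|\E e^{itY_0}|$ and $\|\Lambda(t)\|_2$ are at most $KR^{-d/2+5d\delta}$.
The Gaussian terms are negligible in this range.

\smallskip\noindent\emph{Case 2: $|\theta|\le R^{-\delta}$.}
We use Lemma~\ref{lem:expand} with $a=2d$, and Lemma~\ref{lem:cum}(a) with an
arbitrary $\varepsilon<\delta$. Every joint cumulant of order $3,\dots,p$ of
the variables $tY_x$ is at most $KR^\varepsilon|\theta|^3s^2=o(t^2)$. By
\eqref{eq:exp},
\[
\E e^{itY_0}=\psi+O(R^{-2d}),\qquad\psi=e^{-t^2/2+\eta},\qquad|\eta|\le t^2/8 .
\]
Lemma~\ref{lem:cum} also gives $\eta\prec|t|^3R^{-d/2}+t^4R^{1-d}$. As
$d\ge2$, it follows that
\begin{equation}\label{eq:psi}
(1+|t|)\,|\psi-e^{-t^2/2}|\prec R^{-d/2}.
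\end{equation}
This proves (a) in the present range.

For (b), put $\xi_x=e^{itY_x}-\psi(1+itY_x)$, $r=r(x-y)$ and
$I(x)=|\Sigma\cap(\Sigma+x)|$. We claim that
\begin{equation}\label{eq:xi}
|\E\xi_x\overline{\xi_y}|\le K\big(r^2+s^{-3}I(x-y)+R^{-d}\big).
\end{equation}
Since $\E|\xi_x|^2\le K$, we may assume that $|r|\le1/4$. Then $t(Y_x-Y_y)$ has
variance at least $t^2$, so \eqref{eq:exp} applies to it. Using
\eqref{eq:stein} as well, we find, up to errors $O(R^{-d})$,
\begin{align*}
\E e^{it(Y_x-Y_y)}&=|\psi|^2e^{t^2r+\eta_0},\\
\overline\psi\,\E\big(e^{itY_x}(1-itY_y)\big)&=|\psi|^2(1+t^2r+\eta_1),\\
\psi\,\E\big(e^{-itY_y}(1+itY_x)\big)&=|\psi|^2(1+t^2r+\eta_2).
\end{align*}
Each $\eta_j$ is a fixed linear combination of cumulants of order $3,\dots,p$
in which both $tY_x$ and $tY_y$ occur. One of the two is repeated, and we can
place it first in Lemma~\ref{lem:cum}(a). Thus
\[
|\eta_j|\le K|t|^3s^{-3}\big(I(x-y)+R^{-d}\big),\qquad|\eta_j|\le t^2/4 .
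\]
Since $\E\big((1+itY_x)(1-itY_y)\big)=1+t^2r$, we obtain
\[
\E\xi_x\overline{\xi_y}
=|\psi|^2\big(e^{t^2r+\eta_0}-1-t^2r-\eta_1-\eta_2\big)+O(R^{-d}).
\]
Now $|\psi|^2\le e^{-3t^2/4}$ and $|t^2r+\eta_0|\le t^2/2$. The inequality
$|e^u-1-u|\le|u|^2e^{|u|}$ gives \eqref{eq:xi}.

We have $\int I=|\Sigma|^2\le KR^{2d-2+2\varepsilon}$. Integrating
\eqref{eq:xi} and using Lemma~\ref{lem:second}(c),
\[
\E\Big|\frac1{|D|}\int_D\xi_x\dd x\Big|^2
\le KL^{-d}\big(R^{d-2}\log R+R^{(d-1)/2+2\varepsilon}\big)+KR^{-d}
\le KR^{2\varepsilon}\varrho^2 .
\]
With \eqref{eq:psi} and $\|\overline Y\|_2\le1$, this proves (b) in the present
range. As $\delta$ is arbitrarily small, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cell}}

The order of $s$ is given by Lemma~\ref{lem:second}. Fourier inversion on
$[-\pi,\pi]$ and Proposition~\ref{prop:cf}(a) give \eqref{eq:llt}.

For \eqref{eq:be} we need a smoothing inequality. Let $\mu$ be a law on $\Z$
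with finite mean, and let $F$ be the cdf of its convolution with the law of
$U$. For $b\in\R$, put
\[
\chi(t)=\sum_n\mu(n)e^{it(n-\lambda c)/s},\qquad
\Gamma(t)=\chi(t)-e^{-t^2/2}(1+itb).
\]
Then
\begin{equation}\label{eq:smooth}
\sup_z\big|F(\lambda c+\tfrac12+sz)-\Phi(z)+b\varphi(z)\big|
\le K\int_{-\pi s}^{\pi s}\frac{|\Gamma(t)|}{|t|}\dd t+K\frac{1+|b|}{s^2}.
\end{equation}
To see this, let $\varsigma(t)=(2s/t)\sin(t/(2s))$. By Fourier inversion, the
left side is at most
\[
\frac1{2\pi}\int_\R\big|\chi(t)\varsigma(t)-e^{-t^2/2}(1+itb)\big|
\frac{\mathrm dt}{|t|}.
\]
For $|t|\le\pi s$, use $|\varsigma|\le1$ and $|\varsigma(t)-1|\le t^2/s^2$.
Otherwise write $t=t'+2\pi js$, with $|t'|\le\pi s$ and $j\ne0$. Then
$|\chi(t)|=|\chi(t')|\le|\Gamma(t')|+e^{-t'^2/2}(1+|t'b|)$ and
\[
\frac{|\varsigma(t)|}{|t|}\le\frac{|t'|}{\pi^2j^2s^2}\le\frac1{j^2|t'|}.
\]
Summing over $j$ gives \eqref{eq:smooth}.

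Take for $\mu$ the law of $N_0$, and $b=0$. For $|t|\le R^{-d}$ use
$|\Gamma(t)|\le K|t|$, and for larger $|t|$ use Proposition~\ref{prop:cf}(a).
Since $s^{-2}\le KR^{-d/2}$, we obtain \eqref{eq:be}. At the median,
\eqref{eq:be} gives $(\mathrm{Me}_Z-\lambda c-\frac12)/s\prec R^{-d/2}$, which
is the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:grid}}

Fix $u\in\R$ and let $y=\lambda c+\frac12+us/\sqrt k$. Let $B_1,\dots,B_k$ be
the indicators that the jittered counts are at most $y$, and let $T$ be their
sum. Then
\[
\Big\{\frac{c\sqrt k}s(\lgrid-\lambda)\le u\Big\}=\{T\ge k/2\}.
\]
By \eqref{eq:be} and $k\le c^{1-\varepsilon}$, we have
$(\E T-k/2)/\sqrt k\to u/\sqrt{2\pi}$.

Two cubes of the grid that do not touch are at distance at least $2R$.
Integrating out the jitters and applying \eqref{eq:dav}, we see that a joint
cumulant of the $B_n$ is negligible unless the corresponding cubes have a
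connected union. Hence $\kappa_j(T)=O(k)$ for each $j\ge2$.

By Lemma~\ref{lem:cum}(a), the normalised counts of two touching cubes are
asymptotically jointly normal. Their limiting correlation $r$ is given by
Lemma~\ref{lem:second}(b). By Sheppard's formula for Gaussian quadrant
probabilities, the covariance of their indicators tends to
$\arcsin(r)/(2\pi)$. The proportion of cubes touching $\partial W$ tends to
zero, so $\Var T/k\to\vartheta/(2\pi)$. By convexity,
$\arcsin(w/2)\le\pi w/6$ on $[0,1]$, so $\vartheta\ge\pi/6$.

The method of cumulants now gives
$(T-\E T)/\sqrt k\to\mathcal N(0,\vartheta/(2\pi))$. Therefore
$\P(T\ge k/2)\to\Phi(u/\sqrt\vartheta)$. Finally,
$s^2/(c^2k)\sim k^{1/d}v_L$ by Lemma~\ref{lem:second}(b).\qed

\subsection{Proof of Theorem~\ref{thm:slide} and Corollary~\ref{cor:robust}}

(a) Let $e_R=R^{-1/2}\ell^{-(d+1)/2}$, so that $(s/c)e_R\asymp\sqrt{v_L/R}$. We
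have $\lmean-\lambda=(s/c)\overline Y$, and $\|\overline Y\|_2\le Ke_R$ by
Lemma~\ref{lem:second}(d). Moreover,
\[
\frac\varrho{e_R}=\Big(\frac{\ell^{d+1}}{R^{d-1}}\Big)^{1/2}
+\Big(\frac\ell R\Big)^{1/2}+\Big(\frac{\ell^2}{R^{d-1}}\Big)^{1/4}.
\]
This is bounded by a negative power of $R$, because $\ell\le R^{1/\beta-1}$ and
$1/\beta-1<(d-1)/(d+1)$.

Apply \eqref{eq:smooth} to the empirical law of $(N_x)_{x\in D}$, with
$b=\overline Y$. For $|t|\le R^{-d}$ use $\|\Gamma(t)\|_2\le K|t|$, and for
larger $|t|$ use Proposition~\ref{prop:cf}(b). The right side of
\eqref{eq:smooth} then has expectation $\prec\varrho$. Also
$|\Phi(z-b)-\Phi(z)+b\varphi(z)|\le b^2$ and $\overline Y^2=O_\P(e_R^2)$.
Consequently,
\begin{equation}\label{eq:reduction}
\sup_z\big|\widehat F(\lambda c+\tfrac12+sz)-\Phi(z-\overline Y)\big|
=o_\P(e_R).
\end{equation}
The function $\widehat F$ is continuous, so the first term equals $1/2$ at
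$\widehat z=(c/s)(\lmed-\lambda)$. Hence $\widehat z-\overline Y=o_\P(e_R)$.
Multiplying by $s/c$ proves both assertions.

\smallskip
(b) By (a) and Lemma~\ref{lem:second}(d), it remains to prove that
$T=c\lmean$ is asymptotically normal. Since $\gamma>0$, its standard deviation
is $\sigma_T\asymp R^{d-1/2}L^{-(d+1)/2}$. We average
Lemma~\ref{lem:cum}(a) over $x_1,\dots,x_j\in D$. All the sets $\Sigma+x_l$ lie
in $[-2L,2L]^d$, and a given point belongs to $\Sigma+x$ for a proportion at
most $|\Sigma|/|D|$ of the centres $x$. Thus
\[
\frac{\kappa_j(T)}{\sigma_T^j}\prec
\frac{L^d}{\sigma_T}\Big(\frac{R^{d-1}}{L^d\sigma_T}\Big)^{j-1}
\le K\frac{L^d}{\sigma_T}R^{-(j-1)}.
\]
As $L^d/\sigma_T$ is bounded by a power of $R$, the left side tends to zero for
every sufficiently large $j$. By \citet[Theorem 1]{J88}, standardised variables
whose cumulants of all sufficiently large orders tend to zero converge in
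distribution to $\mathcal N(0,1)$. This proves (b).

\smallskip
For the corollary, note that $N_x$ changes only if $x$ lies in one of $q$ balls
of radius $2R$. So $\widehat F$ changes by at most $Kq\ell^{-d}=o(1)$,
uniformly. By \eqref{eq:reduction},
$(c/s)(\widetilde\lambda-\lambda)=O_\P(e_R+q\ell^{-d})$. We conclude by
dividing by $(c/s)\sqrt{v_L}\asymp\ell^{-(d+1)/2}$.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}

(a) We have $\lambda^2(1-g(u-v))=|\mathbb K(u,v)|^2$. Its integral in $v$ is
$\lambda$ by the projection property, which gives (i). The $j$th product
density is at most $\lambda^j$, which gives (ii). Let $E$ and $E'$ be events
determined by the points in disjoint bounded sets $B$ and $B'$. The covariance
inequality of \citet{PDL19} for determinantal processes gives
\[
|\P(E\cap E')-\P(E)\P(E')|\le|\Cov(N(B),N(B'))|=\int_B\int_{B'}|\mathbb K|^2 ,
\]
and (iii) follows.

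(b) The product densities of the zeros are bounded and $g-1$ decays rapidly
\citep{NS12}. Moreover $S(0)=0$ \citep[Theorem 1.1]{NS11}. This gives (i)
and (ii).

For (iii), let $F$ be the Gaussian entire function, and write
$F^*(z)=F(z)e^{-|z|^2/2}$. Let $B_1$ and $B_2$ be the closures of the unions of
two families in the definition of $\alpha(m^b,m)$. Theorem 3.1 of \citet{NS11}
provides an absolute constant $A$ with the following property. If
$\rho^2\ge\log(3+\mathrm{diam}\,B_j)$ for $j=1,2$, and the
$A\rho$-neighbourhoods of $B_1$ and $B_2$ are disjoint, then $F$ can be coupled
with two independent copies $F_1$ and $F_2$ so that
\[
\P\Big(\max_{B_j}|F^*-F_j^*|\ge e^{-\rho^2}\Big)\le K\exp(-e^{\rho^2}).
\]
For large $m$, take $\rho=m/(3A)$ and put $\epsilon=e^{-\rho^2}$. By Rouch\'e's
theorem, $F$ and $F_j$ have the same number of zeros in each set of the $j$th
family, unless the event above occurs or $|F^*|\le\epsilon$ somewhere on the
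boundary of one of the sets.

These boundaries have an $\epsilon$-net with at most $Km^{2b}/\epsilon$ points.
At each point, $\P(|F^*|\le2\epsilon^{3/4})\le4\epsilon^{3/2}$. The field
$|F^*|$ is stationary, and its Lipschitz constant on a unit square has a finite
second moment by Cauchy's estimates. Its Lipschitz constant on $B(0,m^b)$ thus
exceeds $\epsilon^{-1/4}$ with probability at most $Km^{2b}\epsilon^{1/2}$. So
the two families of counts agree with independent ones, outside an event of
probability at most $Km^{2b}\epsilon^{1/2}$. Hence
$\alpha(m^b,m)\le Km^{2b}e^{-m^2/(18A^2)}$, which proves (iii).\qed

\end{document}
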